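# Relaxation counterparts of finite-time control transitions in viscoelastic media

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a viscous liquid, the minimum work needed to steer a trapped particle past an obstacle equals the large-deviation rate function of a relaxation process. We ask whether such a relaxation counterpart exists when the medium has memory. For one overdamped coordinate in any linear medium with a completely monotone memory kernel, we prove that it does, provided the relaxation takes place in a partner medium of the same type. One partner serves for all durations and all obstacles. It follows that the minimum work for a given displacement is a completely monotone function of the duration. For fluids with solvent friction and finitely many memory modes, we obtain the partner from a ratio of two determinants and show that it has infinitely many modes. Adding a quadratic running cost to the work gives the hyperbolic and elliptic classes of control problems. In the presence of solvent friction, any amount of memory removes the linear Gaussian counterpart of the hyperbolic problem. The elliptic problem never has one.

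## I. Introduction

Many microscopic machines operate in polymer solutions, micellar fluids or the cytoplasm. These media store part of the work done on a moving particle and release it later, so the cheapest way to complete a task in finite time depends on their memory. Minimum-work protocols for a particle in a harmonic trap, first found for viscous liquids [1], have been calculated and measured in viscoelastic fluids [2,3].

Meibohm, Monter, Loos and Bechinger [4,5] recently studied memoryless control with a penalty on the final position. The optimal strategy then changes at a critical duration. They sorted the problems with quadratic costs into parabolic, hyperbolic and elliptic classes. They also mapped the first two onto relaxation after a quench, which turns the control transition into a finite-time dynamical phase transition (FTDPT) [6]. In particular, the minimum work at duration $4t$ equals the rate function of free diffusion at time $t$ in the same liquid. Their mapping compares two $2\times2$ Hamiltonian matrices, and Ref. [5] leaves systems with memory for future work.

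In this paper, we ask which relaxation process, if any, is measured by a control experiment in a viscoelastic medium. Free diffusion in that medium turns out to be the wrong candidate. There is also no evident reason for another medium to work, because the mean-squared displacement in an overdamped viscoelastic medium obeys a sign condition on every derivative. We prove that the inverse minimum work obeys all of these conditions. Every medium with completely monotone memory therefore has a *partner* whose free relaxation reproduces its control transitions exactly. We then add a quadratic running cost to the work and determine, in all three classes, when a linear Gaussian counterpart exists.

The closest mathematical results come from optimal trade execution, where the same functional appears. Alfonsi and Schied [7] characterized its minimum by a Riccati equation, with explicit solutions for one and two exponentials without solvent friction. Schied and Strehle [8] proved sign conditions on all derivatives of the optimal *velocity at fixed duration*. Our result concerns the optimal *value as the duration varies*, which is what a relaxation process must reproduce. We use the exponential ansatz of Ref. [8], Krein's identity for differentiation with respect to the interval length [9], and determinants of a type familiar from inverse scattering [10]. The idea of expanding in powers of a positive Hankel-type kernel comes from the prediction theory of Inoue and Kasahara [11,12].

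Section II defines the model. Section III determines how the minimum work depends on the duration, and Sec. IV constructs the partner. Section V treats the other two classes. We discuss the limits of the results in Sec. VI and conclude in Sec. VII. The appendices contain the remaining proofs.

## II. Model

### A. Equation of motion

The position obeys the overdamped generalized Langevin equation

$$\gamma\dot x(t)+\int_0^t\!dt'\,G(t-t')\dot x(t')=-\partial_xU+\nu(t).\tag{1}$$

The noise $\nu$ is centered, Gaussian and independent of $x(0)$, with covariance $k_BT[2\gamma\delta(t-t')+G(|t-t'|)]$. This describes a bath that is initially equilibrated around the particle.

By a *medium* we mean a pair $(\gamma,G)\ne(0,0)$ with solvent friction $\gamma\ge0$ and

$$G(t)=\int_{[0,\infty)}\!\sigma(d\rho)\,e^{-\rho t},\qquad \sigma\ge0,\quad\int\frac{\sigma(d\rho)}{1+\rho}<\infty .\tag{2}$$

Thus $G$ is locally integrable and completely monotone, that is, $(-1)^nG^{(n)}\ge0$ for all $n\geq0$. Multi-mode Maxwell models, gels and power-law media are included.

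*Creep compliance.* Let hats denote Laplace transforms and put $\hat\Gamma=\gamma+\hat G$. The mean displacement under a unit step force is $J(t)$, where $\hat J(p)=1/[p^2\hat\Gamma(p)]$. The free mean-squared displacement is $2k_BTJ(t)$.

A *Bernstein function* is a nonnegative function on $(0,\infty)$ with completely monotone derivative. We use two standard facts [13].

1. Finite pointwise limits of Bernstein functions are Bernstein, and the reciprocal of a nonzero Bernstein function is completely monotone (Chap. 3).
2. The map $(\gamma,G)\mapsto J$ is a bijection from media to nonzero Bernstein functions. Indeed, $p\hat\Gamma(p)$ ranges over the nonzero complete Bernstein functions. This class is invariant under $f\mapsto p/f$ and consists of the functions $p^2\hat J(p)$ with $J\neq0$ Bernstein (Chaps. 6 and 7).

### B. Quadratic cost functional

In the control problem, $U=\kappa[x-\lambda(t)]^2/2$ and the system starts in equilibrium with the trap at $u_0$. The variance of $x$ stays equal to $k_BT/\kappa$. The mean obstacle penalty is therefore a fixed function $\tilde V(u_f)$ of the final value of $u=\langle x\rangle$.

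Averaging Eq. (1) and integrating by parts gives the mean work $\frac12\mathcal E[\dot u]+\frac\kappa2(\lambda_f-u_f)^2$ [2], where

$$\mathcal E[v]=\int_0^{t_f}\!dt\,v\,\mathcal Gv,\qquad(\mathcal Gv)(t)=2\gamma v(t)+\int_0^{t_f}\!dt'\,G(|t-t'|)v(t').$$

The final trap position is free, so $\lambda_f=u_f$. We study the costs

$$Q_{t_f}(u_f,u_0)=\inf_u\frac12\Big\{\mathcal E[\dot u]-\zeta\int_0^{t_f}\!dt\,u^2\Big\},\qquad
\mathscr C^*_{t_f}(u_0)=\inf_{u_f}\big[Q_{t_f}(u_f,u_0)+\tilde V(u_f)\big].\tag{3}$$

The first infimum runs over paths with the given endpoints and $\dot u\in L^2$. The case $\gamma=0$ represents the limit of vanishing solvent friction. By time reversal, $Q$ is symmetric in its arguments.

For $G=0$, Eq. (3) is the diagonal form to which Ref. [5] reduces its quadratic costs. Accordingly, we call the problem *parabolic* for $\zeta=0$ (pure work), *hyperbolic* for $\zeta<0$ and *elliptic* for $\zeta>0$.

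*Control compliance.* For $\zeta=0$,

$$Q_{t_f}=\frac{(u_f-u_0)^2}{2Y(t_f)},\qquad\frac1{Y(t_f)}=\inf\Big\{\mathcal E[v]:\int_0^{t_f}\!v\,dt=1\Big\}.\tag{4}$$

In potential theory, $Y$ is the capacity of the interval $[0,t_f]$.

We need one elementary bound. The measure $\frac12(\delta_0+\delta_{t_f}+\rho\,dt)$ has mass $1+\rho t_f/2$, and its convolution with $e^{-\rho|t|}$ equals one on $[0,t_f]$ [14]. Applying the Cauchy–Schwarz inequality to each mode and to the solvent term gives

$$\frac1{Y(t_f)}\ge\frac{2\gamma}{t_f}+P(t_f),\qquad P(t_f)=\int\frac{\sigma(d\rho)}{1+\rho t_f/2}.\tag{5}$$

In particular, $Y$ is finite. As $t_f\to0$, $P$ increases to $G(0^+)$.

### C. Relaxation counterparts

In the relaxation problem, a particle is equilibrated in a potential $V_{\rm eq}$ and then released into linear dynamics. Its transition density is proportional to $e^{-\mathscr A_t/k_BT}$, and its weak-noise rate function is $\mathscr V^*_t$, where

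$$\mathscr A_t(x_f,x_0)=\frac{(x_f-c_tx_0)^2}{2\Sigma_t},\qquad\mathscr V_t^*(x_f)=\inf_{x_0}\big[\mathscr A_t(x_f,x_0)+V_{\rm eq}(x_0)\big].\tag{6}$$

Free relaxation in a medium has $c_t=1$ and $\Sigma_t=2J(t)$. In a trap of stiffness $\kappa_{\rm q}$, one has $\hat c=\hat\Gamma/(p\hat\Gamma+\kappa_{\rm q})$ and $\Sigma_t=(1-c_t^2)/\kappa_{\rm q}$ [15].

We call a process of the form (6) a *counterpart* of the control problem if there are constants $s>0$, $\beta_0$ and $\beta_f$ such that

$$Q_{st}(x_0,x_f)=\mathscr A_t(x_f,x_0)+\tfrac12\big(\beta_0x_0^2+\beta_fx_f^2\big)\quad\text{for all }t>0,\ x_0,\ x_f.\tag{7}$$

This allows the operations of Ref. [5]: exchanging the endpoints, rescaling time and adding harmonic shifts. With $V_{\rm eq}=\tilde V+\beta_0x^2/2$, Eq. (7) gives $\mathscr V^*_t(x)=\mathscr C^*_{st}(x)-\beta_fx^2/2$ for every obstacle.

The counterparts that we construct are relaxation processes in media. Our nonexistence results in Sec. V hold for arbitrary functions $c_t$ and $\Sigma_t>0$.

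## III. Minimum Work as a Function of Duration

### A. Fluids with finitely many modes

Let $\gamma>0$ and $G(t)=\sum_{i=1}^nk_ie^{-\rho_it}$, with $n\ge1$, $k_i>0$ and $0<\rho_1<\dots<\rho_n$. We call this an *$n$-mode fluid*. Its steady-state friction is $\gamma_0=\gamma+\sum_ik_i/\rho_i$. We express $Y'$ through the optimal velocity at the endpoint, and then calculate that velocity by factorizing the kernel.

*Reduction to the endpoint.* Since $\mathcal G\ge2\gamma$ as an operator on $L^2$, the equation $\mathcal Gv=1$ has a unique solution. The Cauchy–Schwarz inequality gives $Y=\int_0^{t_f}v\,dt$. The formulas below show that $v$ is smooth in $t$ and $t_f$.

Differentiating $\mathcal Gv=1$ yields $\mathcal G\,\partial_{t_f}v=-G(t_f-t)v(t_f)$. We multiply by $v$, integrate, and use $\mathcal Gv=1$ on both sides to obtain

$$\int_0^{t_f}\!dt\,\partial_{t_f}v=-v(t_f)\,[1-2\gamma v(t_f)].$$

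Adding the boundary term $v(t_f)$ gives Krein's identity,

$$Y'(t_f)=2\gamma\,v(t_f)^2.\tag{8}$$

*Factorization.* Consider

$$S(p)=\hat\Gamma(p)+\hat\Gamma(-p)=2\gamma+\sum_i\frac{2k_i\rho_i}{\rho_i^2-p^2}.$$

As a function of $p^2$, it increases from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $2\gamma$ after the last one. Its zeros $\pm\omega_j$ therefore satisfy $\rho_1<\omega_1<\rho_2<\dots<\rho_n<\omega_n$, and

$$S(p)=2\gamma\,h(p)h(-p),\qquad h(p)=\prod_j\frac{p-\omega_j}{p-\rho_j},\qquad h(0)^2=\frac{\gamma_0}\gamma.$$

By interlacing, every factor in

$$h'(\omega_j)=\frac1{\omega_j-\rho_j}\prod_{l\ne j}\frac{\omega_j-\omega_l}{\omega_j-\rho_l}$$

is positive. Hence

$$r_j=\frac{h(-\omega_j)}{h'(\omega_j)}>0.\tag{9}$$

These signs are the essential consequence of complete monotonicity. We define $\Omega={\rm diag}(\omega_j)$, a vector $\boldsymbol w$ and a matrix $\mathbb K=\mathbb K_{t_f}$ by

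$$w_j=\sqrt{r_j}\,e^{-\omega_jt_f/2},\qquad K_{jl}=\frac{w_jw_l}{\omega_j+\omega_l}.\tag{10}$$

The matrix $\mathbb K$ is positive definite, being the Gram matrix of the functions $w_je^{-\omega_jt}$ on $(0,\infty)$. It satisfies $\Omega\mathbb K+\mathbb K\Omega=\boldsymbol w\boldsymbol w^{\sf T}$.

*Solution of the integral equation.* We use the ansatz

$$v(t)=v_0+\sum_{j=1}^nv_j\big[e^{-\omega_jt}+e^{-\omega_j(t_f-t)}\big]$$

and the identity

$$\int_0^{t_f}\!dt'\,e^{-\rho|t-t'|-\omega t'}=\frac{2\rho\,e^{-\omega t}}{\rho^2-\omega^2}-\frac{e^{-\rho t}}{\rho-\omega}-\frac{e^{-\omega t_f}e^{-\rho(t_f-t)}}{\rho+\omega}.$$

Because $S(\omega_j)=0$, we find

$$\mathcal Gv=2\gamma_0v_0-\sum_ik_iF(\rho_i)\big[e^{-\rho_it}+e^{-\rho_i(t_f-t)}\big],$$

where

$$F(p)=\frac{v_0}p+\sum_jv_j\Big[\frac1{p-\omega_j}+\frac{e^{-\omega_jt_f}}{p+\omega_j}\Big].$$

Now let $\boldsymbol y\in\mathbb R^n$ be any solution of

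$$(1-\mathbb K)\boldsymbol y=v_0h(0)\,\Omega^{-1}\boldsymbol w,\tag{11}$$

and set

$$N(p)=\frac{v_0h(0)}p+\sum_l\frac{w_ly_l}{p+\omega_l}.$$

Equation (11) says that $y_j=w_jN(\omega_j)$. Choose $v_j=y_j/[w_jh'(\omega_j)]$. The rational function $N/h$ vanishes at infinity and has at most simple poles, located at $0$, $\omega_j$ and $-\omega_j$. By Eqs. (9) and (10), its residues there are $v_0$, $v_j$ and $v_je^{-\omega_jt_f}$. Thus $N/h=F$.

Since $1/h$ vanishes at every $\rho_i$, so does $F$. We conclude that

$$\mathcal Gv=2\gamma_0v_0,\qquad v(t_f)=\lim_{p\to\infty}pF(p)=v_0h(0)+\boldsymbol w^{\sf T}\boldsymbol y.\tag{12}$$

*Eigenvalues of $\mathbb K$.* Suppose that $\mathbb K$ had the eigenvalue one for some $t_f>0$. Then Eq. (11) would have a solution $\boldsymbol y\neq0$ with $v_0=0$. The exponentials in the ansatz are linearly independent, so Eq. (12) would give $v\ne0$ with $\mathcal Gv=0$. This contradicts $\mathcal G\ge2\gamma$.

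The matrix $\mathbb K$ is continuous in $t_f$ and tends to zero as $t_f\to\infty$. Its eigenvalues therefore lie in $(0,1)$ for all $t_f>0$.

*Determinant formula.* We can now solve Eq. (11) with $v_0=1/(2\gamma_0)$. The matrix determinant lemma gives

$$\frac{v(t_f)}{v_0h(0)}=1+\boldsymbol w^{\sf T}(1-\mathbb K)^{-1}\Omega^{-1}\boldsymbol w=\frac{\det(1-\mathbb K+\Omega^{-1}\boldsymbol w\boldsymbol w^{\sf T})}{\det(1-\mathbb K)}.$$

The matrix in the numerator equals $1+\Omega^{-1}\mathbb K\Omega$. Equation (8) thus becomes

$$\boxed{\;Y'(t_f)=\frac1{2\gamma_0}\left[\frac{\det(1+\mathbb K_{t_f})}{\det(1-\mathbb K_{t_f})}\right]^2\;}\tag{13}$$

with $Y(0^+)=0$ by Eq. (5).

Since the eigenvalues lie in $(0,1)$, we may expand the logarithm:

$$2\gamma_0Y'=\exp\Big(4\sum_{\ell\text{ odd}}\frac{{\rm tr}\,\mathbb K^\ell}\ell\Big),\qquad
{\rm tr}\,\mathbb K^\ell=\sum_{j_1,\dots,j_\ell}\frac{r_{j_1}\cdots r_{j_\ell}\;e^{-(\omega_{j_1}+\dots+\omega_{j_\ell})t_f}}{(\omega_{j_1}+\omega_{j_2})\cdots(\omega_{j_\ell}+\omega_{j_1})}.$$

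All terms are positive, so we may also expand the exponential and rearrange. For every $t_f>0$,

$$Y'(t_f)=\sum_{\boldsymbol l\in\mathbb N_0^n}A_{\boldsymbol l}\,e^{-(l_1\omega_1+\dots+l_n\omega_n)t_f},\qquad A_{\boldsymbol l}>0.\tag{14}$$

Each $\boldsymbol l$ occurs, because it already occurs in $\exp(4\,{\rm tr}\,\mathbb K)$. Hence $Y'$ is completely monotone.

### B. Arbitrary media

Let $\gamma>0$ and let $G\neq0$ be any kernel of the form (2). Truncating $\sigma$ and moving its mass to increasingly fine grids of positive rates gives finite sums $G_n$ that converge to $G$ in $L^1(0,t_f)$ for every $t_f$. By Young's inequality,

$$|\mathcal E_n[v]-\mathcal E[v]|\le2\|G_n-G\|_{1}\|v\|_2^2\le\gamma^{-1}\|G_n-G\|_{1}\,\mathcal E[v].$$

Thus $Y_n\to Y$ pointwise, and $Y$ is Bernstein. For $G=0$ we have $Y=t_f/(2\gamma)$ directly.

Finally, let $\gamma$ decrease to zero. This limit is an infimum over $\gamma$, so it commutes with the infimum in Eq. (4). The limiting function $Y$ is finite by Eq. (5), and is therefore Bernstein. We have proved the following.

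**Result 1.** *In every medium (2), $Y$ is a Bernstein function. The minimum work $W^*=(u_f-u_0)^2/(2Y)$ therefore satisfies $(-1)^n\,d^nW^*/dt_f^n\ge0$ for all $n\ge0$. For $n$-mode fluids, $Y$ is given by Eq. (13).*

If the final trap position is prescribed instead, as in Refs. [1,2], minimizing over $u_f$ gives the work $(\lambda_f-u_0)^2/[2(\kappa^{-1}+Y)]$. This is completely monotone as well.

## IV. Connection to Finite-Time Dynamical Phase Transitions

### A. The partner medium

By Result 1, the function

$$J^\sharp(t)=\tfrac12Y(4t)\tag{15}$$

is a nonzero Bernstein function. It is thus the creep compliance of exactly one medium, which we call the partner. Free relaxation in the partner has $c_t=1$ and $\Sigma_t=Y(4t)$. Equation (7) then holds with $s=4$ and no shifts, which gives our central result.

**Result 2.** *For every medium (2), free relaxation in the partner (15) is a counterpart of the minimum-work problem. With $V_{\rm eq}=\tilde V$,*

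$$\mathscr V^{\sharp,*}_t(x)=\mathscr C^*_{4t}(x)$$

*for every obstacle $\tilde V$, every $x$ and every $t>0$.*

The two sides minimize the same function. The optimal final positions of the control problem are therefore the most likely initial positions of the relaxation problem, and their kinks and bifurcations coincide. The obstacle need not be symmetric.

### B. Differences between a medium and its partner

*The partner is slower.* At $p=2/t_f$, the right-hand side of Eq. (5) equals $p\hat\Gamma(p)$. Concavity of $J$ gives

$$Y(t_f)\le p\hat J(p)=\int_0^\infty\!dz\,e^{-z}J(z/p)\le J(t_f/2).$$

Hence $J^\sharp(t)\le J(2t)/2\le J(t)$. Since $J$ is concave, nonnegative and analytic, the last inequality is strict unless $J\propto t$. A medium is thus its own partner precisely when $G=0$, the case of Refs. [4,5].

*The counterpart is unique.* Define $Q_\pm(t_f)=Q_{t_f}(1,\pm1)$ and $\beta=(\beta_0+\beta_f)/2$. The form $\mathscr A_t$ is nonnegative and has vanishing determinant. For any $\zeta$, Eq. (7) therefore requires

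$$(Q_+-\beta)(Q_--\beta)=\tfrac14(\beta_0-\beta_f)^2,\qquad Q_\pm\ge\beta,\qquad\text{for all }t_f>0.\tag{16}$$

For $\zeta=0$ and $\gamma>0$, we have $Q_+=0$, while $Q_-\to\infty$ as $t_f\to0$. This forces $\beta=0$, and then $\beta_0=\beta_f=0$. Every counterpart consequently has $c_t=1$ and $\Sigma_t=Y(st)$. Its transition density is that of the partner, up to the unit of time.

*Infinitely many modes are needed.* For a finite system of linear Langevin equations with constant coefficients, $\Sigma_t$ is an exponential polynomial. It is therefore annihilated by a nonzero differential operator with constant coefficients. Such an operator removes only finitely many of the rates in Eq. (14). By uniqueness of the Laplace transform, no such finite system is a counterpart of the minimum-work problem in an $n$-mode fluid.

*Example.* The one-mode fluid is the bath-particle model used for micellar solutions in Refs. [2,3]. Here $K=qe^{-\omega t_f}$, with

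$$\omega=\rho\sqrt{\gamma_0/\gamma},\qquad q=\frac{\sqrt{\gamma_0}-\sqrt\gamma}{\sqrt{\gamma_0}+\sqrt\gamma}.$$

The creep rates of the fluid and of its partner are

$$\gamma_0\dot J=1+\Big(\frac{\gamma_0}\gamma-1\Big)e^{-\rho\gamma_0t/\gamma},\qquad
\gamma_0\dot J^\sharp=1+4\sum_{l=1}^\infty l\,q^l\,e^{-4l\omega t}.\tag{17}$$

Both media have friction $\gamma$ at short times and $\gamma_0$ at long times. The partner replaces the single retardation rate by an infinite, equally spaced ladder.

### C. The control transition

The noise-averaged double well of Ref. [5] is, up to a constant, $\tilde V=-\alpha u^2/2+V_0u^4/(4x_{\rm m}^4)$. Let $\gamma>0$ and $u_0=0$. Equation (5) and the constant-velocity trial path show that $Y$ runs from $0$ to $1/G(\infty)$, which may be infinite. Result 1 gives $Y'>0$.

A transition therefore occurs exactly when $\alpha>G(\infty)$. Its critical time and order parameter are given by

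$$Y(t_{\rm c})=\frac1\alpha,\qquad(u_f^*)^2=\frac{x_{\rm m}^4}{V_0}\Big[\alpha-\frac1{Y(t_f)}\Big]\quad(t_f>t_{\rm c}).$$

The exponent $1/2$ persists, and $t_{\rm c}$ is a convex function of $1/\alpha$. The FTDPT of the partner occurs at exactly $t_{\rm c}/4$. If $G\neq0$, the FTDPT of the original medium occurs strictly earlier, because $J>J^\sharp$.

## V. Hyperbolic and Elliptic Classes

*Hyperbolic class.* Put $m=-\zeta>0$. A constant trial path, a linear trial path and Eq. (5) give

$$0\le Q_+\le\frac{mt_f}2,\qquad\frac{4\gamma}{t_f}+2P(t_f)\le Q_-\le\frac4{t_f}\Big(\gamma+\int_0^{t_f}\!G\,dt\Big)+\frac{mt_f}6.\tag{18}$$

Suppose that $\gamma>0$. To bound $Q_+$ from below, write $u=1+\phi$ with $\phi$ vanishing at both ends. Dropping nonnegative terms leaves

$$Q_+\ge\frac{mt_f}2+\min_\phi\int_0^{t_f}\!dt\,(\gamma\dot\phi^2+m\phi)=\frac{mt_f}2\Big(1-\frac{mt_f^2}{24\gamma}\Big).$$

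As $t_f\to0$, we thus have $Q_+\to0$, $Q_-\to\infty$ and $Q_+Q_-\to2m\gamma$. If a counterpart exists, Eq. (16) forces $\beta=0$ and $Q_+Q_-=2m\gamma$ for all $t_f$. However, for small $t_f$,

$$Q_+Q_-\ge2m\gamma\Big(1-\frac{mt_f^2}{24\gamma}\Big)\Big(1+\frac{t_fP(t_f)}{2\gamma}\Big).$$

If $G\neq0$, then $P(t_f)\to G(0^+)>0$, and the right-hand side exceeds $2m\gamma$ for sufficiently small $t_f$. A counterpart therefore requires $G=0$, where Ref. [5] provides one. Appendix A treats $\gamma=0$.

*Elliptic class.* Take $u=\sin(\pi t/t_f)$. Then

$$\mathcal E[\dot u]\le\frac{\pi^2}{t_f}\Big(\gamma+\int_0^{t_f}\!G\,dt\Big)$$

stays bounded as $t_f\to\infty$, whereas $\zeta\int u^2dt=\zeta t_f/2$ diverges. Scaling the amplitude gives $Q_{t_f}(0,0)=-\infty$ for large $t_f$. The instability found in Ref. [5] thus occurs in every medium, and it rules out Eq. (7).

Together with Result 2 and Appendix A, this completes the classification.

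**Result 3.** *Consider the cost (3) in a medium (2), with counterparts defined by Eq. (7).*

| Class | A counterpart exists |
|---|---|
| Parabolic, $\zeta=0$ | always |
| Hyperbolic, $\zeta<0$ | exactly when $G=0$, or when $\gamma=0$ and $G=ke^{-\rho t}$ with $\rho\ge0$ |
| Elliptic, $\zeta>0$ | never |

## VI. Discussion and Outlook

*Experimental implications.* Minimum-work measurements in a linear viscoelastic fluid do give access to a rate function, but it belongs to the partner. Equation (17) predicts the difference from independently measurable parameters. Result 1 also gives a test that requires no fitted kernel: the inverse minimum work must be increasing and concave in the duration, with alternating higher derivatives. Appendix B determines exactly which curves of the form (13) occur.

*Role of the assumptions.* Complete monotonicity cannot be replaced by convexity. For $\gamma=0$ and $G=k\max(1-t/\tau,0)$, two equal jumps at the endpoints make $\mathcal Gv$ constant when $t_f\le\tau$. They are therefore optimal, and $Y=[k(1-t_f/2\tau)]^{-1}$ is strictly convex.

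Results 1 and 2 extend componentwise to isotropic media in any dimension. For anisotropic media the Bernstein property can fail, as Appendix C shows.

*Scope of the mapping.* Equation (7) matches costs as functions of the endpoints. We do not claim that it matches the intervening trajectories. Also, the reduction of a general quadratic cost to the form (3) uses memoryless dynamics. With memory, costs such as $\int\lambda^2dt$ need a separate analysis.

## VII. Conclusion

For one overdamped coordinate, the exact correspondence between minimum-work control and free relaxation survives any completely monotone memory, once the medium is replaced by its partner. The partner exists because the inverse minimum work is a Bernstein function of the duration. With solvent friction and memory both present, pure work is the only cost in the family (3) that has a linear Gaussian relaxation counterpart.

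## Appendix A: Hyperbolic class without solvent friction

Let $\gamma=0$ and $m=-\zeta>0$. If $G=k$ is constant, $\mathcal E$ depends only on the endpoints and $\int u^2dt$ can be made arbitrarily small. Then $Q$ equals its parabolic value and Result 2 applies. From now on, $G$ is not constant.

*Existence for a single exponential.* Let $G=ke^{-t/\tau}$, and define $y$ by $u=y+\tau\dot y$ and $y(0)=u_0$. The functional in Eq. (3) becomes

$$\int_0^{t_f}\!dt\Big[\Big(k\tau+\frac{m\tau^2}2\Big)\dot y^2+\frac m2y^2\Big]+\frac{m\tau}2(y_f^2-u_0^2)+\frac k2(u_f-y_f)^2.$$

At fixed $u_0$ and $u_f$, it is continuous in $u\in L^2$. We may therefore minimize over all $y\in H^1$ with $y(0)=u_0$. Put

$$B=\sqrt{2mk\tau+m^2\tau^2},\qquad D=B-m\tau,\qquad\theta=1-\frac Dk,\qquad E=e^{-mt_f/B}.$$

Then $0<\theta<1$ and $\theta^2+2B\theta/k=1$. Minimizing at fixed $y_f$ gives

$$B\,\frac{(y_f-Eu_0)^2}{1-E^2}+\frac D2(u_0^2-y_f^2)+\frac k2(u_f-y_f)^2.$$

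Minimizing over $y_f$ then gives

$$Q=B\,\frac{(u_f-cu_0)^2}{1-c^2}+\frac D2u_0^2-\frac D{2\theta}u_f^2,\qquad c=\theta E.$$

A medium $(0,k'e^{-\rho't})$ in a trap has $c_t=\theta'e^{-(1-\theta')\rho't}$, with $\theta'=k'/(k'+\kappa_{\rm q})$. We choose $\kappa_{\rm q}=2B$, $\theta'=\theta$ and $(1-\theta)\rho'=m/B$. Since $Q$ is symmetric, Eq. (7) holds with $s=1$.

*Necessity: the kernel is regular at zero.* Assume Eq. (16). We first show that $Q_+>0$. Otherwise there would be paths with both endpoints equal to one along which $\|u\|_2\to0$ and $\mathcal E[\dot u]\to0$. The Cauchy–Schwarz inequality against $\delta_0$, applied to each mode, gives

$$\mathcal E[\dot u]\ge\int\sigma(d\rho)\Big(\int_0^{t_f}\!dt\,e^{-\rho t}\dot u\Big)^2.$$

After integration by parts, the inner integral tends to $e^{-\rho t_f}-1$. By Fatou's lemma, $\sigma$ would be concentrated at zero, which we have excluded.

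By Eq. (18), $Q_+Q_-$ is therefore positive and tends to zero with $t_f$. It is not constant, so $\beta\ne0$. Since $\beta\le Q_+\to0$, we have $\beta<0$. Equation (16) now bounds $Q_-$, and Eq. (18) gives $k=G(0^+)<\infty$.

A path that moves rapidly to zero, waits, and moves rapidly to its endpoint shows that $Q_-\le k+G(t_f)$. Thus $Q_-\to2k$, and Eq. (16) implies

$$|\beta|(2k+|\beta|)\le\big(|\beta|+mt_f/2\big)\big(k+G(t_f)+|\beta|\big).$$

Hence $k-G(t_f)=O(t_f)$, so $g=-G'(0^+)$ is finite.

*Necessity: there is only one mode.* Put $f(t)=-G'(t)$ and $\tilde f(t)=f(t_f-t)$. Let $L$ be the integral operator with kernel $G''(|t-t'|)$, and let $M=2g+m$. Two integrations by parts turn the functional in Eq. (3) into

$$\frac k2(u_0^2+u_f^2)-G(t_f)u_0u_f-(u,\,u_0f+u_f\tilde f)+\frac12\big(u,(M-L)u\big),$$

where $(\cdot,\cdot)$ is the $L^2$ product.

The function $\epsilon(t)=g-f(t)$ is increasing and concave with $\epsilon(0)=0$, and $\|L\|\le2\epsilon(t_f)<M$. Minimizing over $u\in L^2$, with $R=(M-L)^{-1}$, gives $Q_\pm=\Phi\mp\Psi$, where

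$$\Phi=k-(f,Rf),\qquad\Psi=G(t_f)+(f,R\tilde f).$$

Let $d=\int_0^{t_f}\epsilon\,dt=G(t_f)-k+gt_f$. Concavity gives $d\ge t_f\epsilon(t_f)/2$. As $t_f\to0$, we therefore have $d=o(t_f)$, $t_f^2=O(d)$ and $t_f\epsilon(t_f)^2=o(d)$.

We expand $R$ to first order in $L$ and use $(1,L1)=2d$. With $z=g/M\in(0,\frac12)$, both $(f,Rf)$ and $(f,R\tilde f)$ equal $zgt_f-2z(1-z)d+o(d)$. Equation (16) says that $(\Phi-\beta)^2-\Psi^2$ is constant. With $A=k-\beta$, this reads

$$-2gt_f\big[Az-k(1-z)\big]+\big[4(A+k)z(1-z)-2k\big]d-(1-2z)g^2t_f^2=o(d).$$

The term of order $t_f$ forces $Az=k(1-z)$. What remains is

$$(1-2z)\,(2kd-g^2t_f^2)=o(d).$$

Thus $G''(0^+)=\lim2d/t_f^2=g^2/k$, or equivalently

$$\int\sigma(d\rho)\int\rho^2\sigma(d\rho)=\Big[\int\rho\,\sigma(d\rho)\Big]^2.$$

This is the equality case of the Cauchy–Schwarz inequality, so $\sigma$ is a single atom.

## Appendix B: Which cost curves occur

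We show that data $\gamma_0>0$, $0<\omega_1<\dots<\omega_n$ and $r_j>0$ arise from an $n$-mode fluid exactly when $\|\mathbb K_0\|<1$.

For necessity, Sec. III gives $\|\mathbb K_0\|\le1$. Equality would make Eq. (13) diverge as $t_f\to0$, contradicting $Y\le t_f/(2\gamma)$.

For sufficiency, take $t_f=0$ in Eq. (10) and set

$$a_j=w_j\big[(1+\mathbb K_0)^{-1}\boldsymbol w\big]_j,\qquad\varphi(p)=1-\sum_j\frac{a_j}{p+\omega_j}.$$

Then $a_j=r_j\varphi(\omega_j)$, and the determinant lemma gives $\varphi(0)=\det(1-\mathbb K_0)/\det(1+\mathbb K_0)>0$.

Multiply all $r_j$ by a factor that increases from zero to one. For a small factor, all $a_j$ are positive. As long as they are nonnegative, $\varphi$ is nondecreasing on $p\ge0$, so $a_j\ge r_j\varphi(0)>0$. By continuity they stay positive.

It follows that $\varphi$ has zeros $-\rho_j$ with $0<\rho_1<\omega_1<\dots<\rho_n<\omega_n$. Put $h(p)=1/\varphi(-p)$ and $\gamma=\gamma_0\varphi(0)^2$. By interlacing, $2\gamma h(p)h(-p)$ has the form of $S(p)$ with all $k_i>0$. This fluid has the prescribed data, since $h(-\omega_j)/h'(\omega_j)=a_j/\varphi(\omega_j)=r_j$.

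## Appendix C: An anisotropic counterexample

In two dimensions, take $2\gamma=1$ and

$$\mathbb G(t)=\varepsilon\sum_{i=1}^2\boldsymbol a_i\boldsymbol a_i^{\sf T}e^{-\rho_it},\qquad\boldsymbol a_1=(1,0)^{\sf T},\quad\boldsymbol a_2=(1,1)^{\sf T},\quad\rho_1=2,\quad\rho_2=3.$$

The control compliance is now the matrix $\mathbb Y=\int_0^{t_f}dt\,\mathcal G^{-1}\mathbb 1$. Define $\phi_i=[2-e^{-\rho_it}-e^{-\rho_i(t_f-t)}]/\rho_i$. The Neumann series gives

$$\mathbb Y=t_f\mathbb 1-\varepsilon\sum_i\boldsymbol a_i\boldsymbol a_i^{\sf T}\!\int_0^{t_f}\!\phi_i\,dt+\varepsilon^2\sum_{i,l}\boldsymbol a_i\boldsymbol a_i^{\sf T}\boldsymbol a_l\boldsymbol a_l^{\sf T}\!\int_0^{t_f}\!\phi_i\phi_l\,dt+O(\varepsilon^3).$$

After rescaling the interval to $[0,1]$, the operator $\mathcal G$ is analytic in $(t_f,\varepsilon)$. The expansion may therefore be differentiated in $t_f$.

For $\boldsymbol e=(1,-2)^{\sf T}$, the function $\boldsymbol e^{\sf T}\mathbb Y\boldsymbol e$ contains the term $\frac2{15}\varepsilon^2e^{-5t_f}$. All its other terms up to second order are annihilated by

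$$\mathcal D=\partial_{t_f}^2\prod_{r\in\{2,3,4,6\}}(\partial_{t_f}+r)^2.$$

Hence $\mathcal D\,\boldsymbol e^{\sf T}\mathbb Y\boldsymbol e>0$ at $t_f=1$ for small $\varepsilon>0$.

For a Bernstein function $F$, the function $-F''$ is a positive mixture of decaying exponentials, so $\mathcal DF\le0$. Thus $\boldsymbol e^{\sf T}\mathbb Y\boldsymbol e$ is not Bernstein.
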